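# Lower Bounds for Set Algebras Representing Coherent Sets of Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent sets of gambles can be represented by sets of atoms, but this representation does not turn joins of questions into common refinements of partitions. We determine the cost of asking for that property on a finite possibility space $\Omega$. We require combination, joins and conditional independence to be preserved exactly, and extraction up to a small error $\delta$. If every partition is a question and $|\Omega|\ge 12$, the smallest such set algebra has $|\Omega|^{\Theta(|\Omega|/\delta)}$ worlds. For a fixed multivariate model, the number is polynomial in $1/\delta$ with two variables and $2^{\Theta(1/\delta)}$ with more. The one exception is three binary variables, where we prove only a stretched exponential lower bound. A multivariate model has an exact semialgebraic embedding of this kind if and only if it has at most two variables.

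**Keywords:** Desirability · Information algebras · Set algebras · Imprecise probabilities · Lower bounds

## 1 Introduction and Overview

Kohlas, Casanova and Zaffalon [8] represent each coherent set of gambles by the set of maximal coherent sets, or *atoms*, that contain it. Combination then becomes intersection and extraction becomes saturation, so desirability can be regarded as a *set algebra*. The multivariate case is treated in [2], and general representation theorems are given in [6,7,10]. These are existence results. We know of no earlier lower bounds on the size or dimension of such representations.

On a finite possibility space the atoms are economical: each is described by a matrix of fixed size. However, they lack one property of the set algebra of subsets of $\Omega$. The answers to two questions determine the answer to their join, whereas two marginals of an atom need not determine the joint (Example 1). For variables, this property together with independence is what makes the worlds tuples and the pieces of information relations. We ask how far the representation of [8] can be improved in this direction.

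To count worlds, we allow an error $\delta$ in extraction and keep the other conditions exact. Let $\nu(\delta)$ be the least number of worlds needed. Our main result is that

$$\nu(\delta)=|\Omega|^{\Theta(|\Omega|/\delta)}$$

for $\delta\le10^{-7}$, with absolute constants. This holds when all partitions are questions and $|\Omega|\ge12$, and also for four or more binary variables. The upper bound comes from the classical model of probabilities as frequencies in an urn, which is therefore optimal up to a constant factor in the number of balls.

For each fixed multivariate model with finite ranges we obtain the following, as $\delta\to0$.

| Variables | Least number of worlds | Exact semialgebraic embedding |
|---|---|---|
| two, with $k_1$ and $k_2$ values | $\Theta(\delta^{-(2k_1k_2-k_1-k_2)})$ | exists |
| three binary | between $2^{c/\sqrt{\delta\log(1/\delta)}}$ and $2^{O(1/\delta)}$ | none |
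| three or more, all other cases | $2^{\Theta(1/\delta)}$ | none |

If either joins or conditional independence may be lost, polynomially many worlds suffice in every row. A threshold at three variables is familiar from the axiomatisation of algebras of relations [4], and we borrow from that subject the device of copying a value from one variable to another.

Sections 2 and 3 fix the setting, and Section 4 contains the constructions. In Section 5 we recover an approximate calculus of events from an arbitrary representation. It yields the bounds on size in Section 6 and on dimension in Section 7.

In terms of propositional logic, $\log_2\nu(\delta)$ is the number of letters needed to name the worlds. Writing down a probability with accuracy $\delta$ takes $O(\log(1/\delta))$ letters. Representing the algebra of four binary variables takes order $1/\delta$.

## 2 Desirability, Questions and Atoms

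We use the framework of [8,9], with $\Omega$ finite throughout. Let $\mathcal L=\mathbb R^\Omega$ be the set of gambles and $\mathcal L^+$ the set of non-negative, non-zero gambles. Events are identified with their indicators. For a probability $p$ on $\Omega$, $p(f)$ is the expectation of $f$.

A set $\mathcal D\subseteq\mathcal L$ is *coherent* if it contains $\mathcal L^+$, excludes $0$, and is closed under sums and positive multiples. The family $\Phi$ consists of the coherent sets and $\mathcal L$. We write $\mathcal C(\mathcal K)$ for the least member of $\Phi$ containing $\mathcal K$. It is the set of positive combinations of $\mathcal K\cup\mathcal L^+$, unless $0$ is such a combination.

The *questions* form a family $Q$ of partitions of $\Omega$ that is closed under the common refinement $\vee$. We assume that $Q$ contains the one-block partition $o$ and the partition $\top$ into singletons. A question $x$ has $|x|$ blocks, its equivalence relation is $\equiv_x$, and $\mathcal L_x$ is the space of gambles constant on its blocks.

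Questions are *independent* if every choice of one block from each has a non-empty intersection. We write $x\perp y\mid z$ if, whenever $\omega\equiv_z\omega'$, some $\omega''$ satisfies $\omega\equiv_{x\vee z}\omega''\equiv_{y\vee z}\omega'$. In the *multivariate model*, $\Omega=\Omega_1\times\dots\times\Omega_n$ with all $|\Omega_i|\ge2$, and the questions are the sets of coordinates.

Combination and extraction are

$$\mathcal D_1\cdot\mathcal D_2:=\mathcal C(\mathcal D_1\cup\mathcal D_2),\qquad \epsilon_x(\mathcal D):=\mathcal C(\mathcal D\cap\mathcal L_x).$$

Let $At(\mathcal D)$ be the set of atoms containing $\mathcal D$. For coherent $\mathcal D$ it is non-empty and has intersection $\mathcal D$. Let $At_x$ be the partition of the atoms $M$ according to $\epsilon_x(M)$. We use two results of [8].

- **A1.** An atom $M$ contains $\epsilon_x(\mathcal D)$ if and only if $\epsilon_x(M)=\epsilon_x(M')$ for some $M'\in At(\mathcal D)$ [8, Theorem 5].
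- **A2.** If $x$ and $y$ are independent, every block of $At_x$ meets every block of $At_y$ [8, Theorem 2, second part].

**Example 1.** On $\{0,1\}^2$, let $p$ give mass $1/3$ to each diagonal point and $1/6$ to each other point, and let $p'$ do the opposite. The gambles $f$ for which $(p(f),f(1,1),f(1,0),f(0,1))$ is lexicographically positive form an atom. Replacing $p$ by $p'$ gives a different atom with the same restrictions to $\mathcal L_{\{1\}}$ and $\mathcal L_{\{2\}}$. Hence the common refinement of $At_{\{1\}}$ and $At_{\{2\}}$ is not $At_\top$.

The preservation of joins asserted in [8, Theorem 2] therefore holds within the ordered family $\{At_x\}$, but not in the lattice of all partitions of the atoms. Below, joins are always common refinements.

## 3 Approximate Homomorphisms

Put $\operatorname{osc}f:=\max f-\min f$. For $\delta\ge0$ and $\mathcal D\in\Phi$, define

$$\mathcal D^\delta:=\mathcal C(\{f+\delta\operatorname{osc}f:f\in\mathcal D\})\subseteq\mathcal D .$$

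This is the same assessment with a safety margin. It enlarges the associated set of probabilities by $\delta$ in total variation.

**Definition 1 ($\delta$-homomorphism).** Let $U$ be a non-empty set, let $F$ map $\Phi$ to subsets of $U$, and let $h$ map $Q$ to partitions of $U$. Write $\equiv_x$ also for the equivalence relation of $h(x)$, and $\sigma_x(S)$ for the union of the blocks of $h(x)$ that meet $S$. We call $(U,F,h)$ a *$\delta$-homomorphism* if the following hold for all members of $\Phi$ and $Q$:

- **H1.** $F(\mathcal D_1\cdot\mathcal D_2)=F(\mathcal D_1)\cap F(\mathcal D_2)$, $F(\mathcal L)=\emptyset$ and $F(\mathcal L^+)=U$;
- **H2.** $h(x\vee y)=h(x)\vee h(y)$;
- **H3.** $x\perp y\mid z$ implies $h(x)\perp h(y)\mid h(z)$;
- **H4.** $\sigma_x(F(\mathcal D))\subseteq F(\epsilon_x(\mathcal D)^\delta)$ and $F(\epsilon_x(\mathcal D))\subseteq\sigma_x(F(\mathcal D^\delta))$.

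For $\delta>0$, we denote the least possible $|U|$ by $\nu(\delta)$.

For $\delta=0$ these are the conditions of [8, Definition 6] for a homomorphism into a set algebra, and we call the homomorphism *exact*. By H1, $F$ reverses inclusion, so an exact homomorphism is a $\delta$-homomorphism for every $\delta>0$. None of our lower bounds assumes that $F$ is injective.

Given a $\delta$-homomorphism, fix a block $U_0$ of $h(o)$. By H2, every $h(x)$ refines $h(o)$. Let $V_x$ be the set of blocks of $h(x)$ inside $U_0$. If $x_1,\dots,x_n$ are independent, then $x_1\vee\dots\vee x_{i-1}\perp x_i\mid o$ for each $i$. So H2 and H3 give, by induction,

$$a_1\cap\dots\cap a_n\ne\emptyset\quad\text{for all }a_i\in V_{x_i},\qquad\text{and hence}\qquad |U|\ge\prod_i|V_{x_i}|.\tag{1}$$

A world $u\in U$ need not determine an atom. By H1, however, $\mathcal D_u:=\bigcup\{\mathcal D:u\in F(\mathcal D)\}$ is a directed union of coherent sets, and so it is coherent. Its upper prevision

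$$\overline P_u(f):=\inf\{t\in\mathbb R:t-f\in\mathcal D_u\}$$

is monotone, subadditive and positively homogeneous, and it commutes with adding constants [12].

An *$x$-kernel* $\kappa$ chooses a probability on each block of $x$. We write $\kappa f\in\mathcal L_x$ for the blockwise expectation of $f$.

**Lemma 1.** *Consider a $\delta$-homomorphism with $\delta>0$, a world $u$ and a question $x$.*

1. *If $v\equiv_xu$, then $\overline P_v(A)\le\overline P_u(A)+\delta$ for every event $A\in\mathcal L_x$.*
2. *For every $x$-kernel $\kappa$ there is $v\equiv_xu$ such that $\overline P_v(A)\le\overline P_u(\kappa A)+2\delta$ for every event $A$.*

*Proof.* 1. Let $t>\overline P_u(A)$. Then $t-A\in\mathcal D$ for some $\mathcal D$ with $u\in F(\mathcal D)$. Hence $t+\delta-A\in\epsilon_x(\mathcal D)^\delta$, and $v\in F(\epsilon_x(\mathcal D)^\delta)$ by H4.

2. Put $t_A:=\overline P_u(\kappa A)+\delta$. There are finitely many events, so a single coherent $\mathcal D_0$ with $u\in F(\mathcal D_0)$ contains all the gambles $t_A-\kappa A$.

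Let $g$ be a positive combination of gambles $t_A-A$ and members of $\mathcal L^+$. Then $g\in\mathcal L^+$ or $\kappa g\in\mathcal D_0$. In particular $g\ne0$, so these combinations form a coherent set $\mathcal D$. Since $\kappa g=g$ on $\mathcal L_x$, we also have $\epsilon_x(\mathcal D)\subseteq\mathcal D_0$. Thus $u\in F(\epsilon_x(\mathcal D))$, and H4 provides $v\equiv_xu$ in $F(\mathcal D^\delta)$. Finally, $t_A+\delta-A\in\mathcal D^\delta$ for every $A$. ∎

## 4 Set Algebras of Urns

In this section $0<\delta\le1$ and $N:=\lceil|\Omega|/\delta\rceil$. Let $H$ be the set of probabilities on $\Omega$ whose values are multiples of $1/N$. Then

$$|H|\le\binom{N+|\Omega|}{|\Omega|}\le(9/\delta)^{|\Omega|}.$$

We write $p^x$ for the marginal of $p$ on the blocks of $x$.

**Lemma 2.** *Suppose that a non-empty set $U$ carries partitions $h(x)$ and a map $u\mapsto p_u\in H$ such that*

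$$\{p_v:v\equiv_xu\}=\{p\in H:p^x=p_u^x\}\qquad\text{for all }u\in U,\ x\in Q.\tag{2}$$

*Then some $F$ satisfies H1 and H4.*

*Proof.* Choose an atom $M_u$ containing $\{f:p_u(f)>0\}$. Then $p_u\ge0$ on $M_u$. Put $F(\mathcal D):=\{u:\mathcal D\subseteq M_u\}$, which satisfies H1. In checking H4 we may ignore constant gambles, since those in a coherent set are positive.

Let $u\in F(\mathcal D)$ and $v\equiv_xu$. Then $p_v\ge0$ on $\mathcal D\cap\mathcal L_x$, and hence on $\epsilon_x(\mathcal D)$. Therefore $\epsilon_x(\mathcal D)^\delta\subseteq M_v$.

Now let $u\in F(\epsilon_x(\mathcal D))$. By A1, some atom $M$ contains both $\mathcal D$ and $M_u\cap\mathcal L_x$. By separation, some probability $q$ is non-negative on $M$. For every block $B$ of $x$ and every $t>0$, the gamble $B-p_u(B)+t$ belongs to $M$. So $q(B)\ge p_u(B)$ for all $B$, which gives $q^x=p_u^x$.

Round each value of $q$ up or down to a multiple of $1/N$, keeping the block sums. By (2), the result is $p_v$ for some $v\equiv_xu$. For $f\in\mathcal D$ we have

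$$p_v(f)\ge q(f)-\frac{|\Omega|}{2N}\operatorname{osc}f\ge-\frac\delta2\operatorname{osc}f .$$

Hence $\mathcal D^\delta\subseteq M_v$. ∎

**Proposition 1.**

1. *For every $Q$, $\nu(\delta)\le|\Omega|^N$.*
2. *For every $Q$, conditions H1, H3 and H4 can be met with $|H|$ worlds.*
3. *In the multivariate model, H1, H2 and H4 can be met with at most $|H|^{n2^{n-1}}$ worlds.*

*Proof.* 1. Let $U:=\Omega^N$ be the set of urns with $N$ numbered balls. Define $\equiv_x$ ball by ball, and let $p_u$ be the frequencies in $u$. Conditions H2 and H3 hold ball by ball. Condition (2) holds because balls may be moved freely within the blocks of $x$.

2. Take $U:=H$ and let $p\equiv_xq$ mean $p^x=q^x$, so that (2) is immediate. Suppose $x\perp y\mid z$ and $p\equiv_zq$. Realise $p$ and $q$ by urns, numbering the balls so that the urns are $z$-equivalent. The urn obtained from them by applying $x\perp y\mid z$ to each ball has the frequencies required by H3.

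3. We use additive secret sharing. For each non-empty set $I$ of variables, encode the marginals $p^I$, $p\in H$, injectively in the group $\mathbb Z/|H|$. A world is a family $(g_{I,i})_{i\in I\subseteq\{1,\dots,n\}}$ in this group such that, for some $p\in H$, each sum $\sum_{i\in I}g_{I,i}$ encodes $p^I$. This $p$ is unique, and we take it as $p_u$.

Call two worlds $J$-equivalent if their entries $g_{I,i}$ with $i\in J$ agree. Then H2 holds, and $J$-equivalent worlds have the same $J$-marginal. To reach any other $p$ with that marginal, adjust one entry $g_{I,i}$ with $i\notin J$ for each $I\not\subseteq J$. This proves (2). ∎

With two variables, all four conditions can be met at polynomial cost.

**Theorem 1.** *In the model with two variables, taking $k_1$ and $k_2$ values, $\nu(\delta)=\Theta(\delta^{-(2k_1k_2-k_1-k_2)})$. The constants depend on $k_1$ and $k_2$.*

*Proof.* Let $H_i$ be the set of $i$-th marginals of members of $H$, so that $|H_i|\le(N+1)^{k_i-1}$. Each $(m_1,m_2)\in H_1\times H_2$ is the pair of marginals of at least one and at most $L:=(N+1)^{(k_1-1)(k_2-1)}$ members of $H$. Let $\varphi_{m_1m_2}$ map $G:=\mathbb Z/L$ onto these members. Take the product $U:=(H_1\times G)\times(H_2\times G)$ with its coordinate partitions, and put

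$$p_{((m_1,g_1),(m_2,g_2))}:=\varphi_{m_1m_2}(g_1+g_2).$$

Then H2, H3 and (2) hold, which gives the upper bound.

Conversely, consider any $\delta$-homomorphism. Lemma 1, applied to the uniform $o$-kernel, gives $u\in U_0$ with $\overline P_u(A)\le|A|/|\Omega|+2\delta$ for all $A$. Let $p$ be a probability with uniform first marginal, and let $\kappa$ be its conditional given the first variable. Sublinearity gives $\overline P_u(\kappa A)\le p(A)+2k_1\delta$. So there is $v_p\equiv_{\{1\}}u$ with $\overline P_{v_p}(A)\le p(A)+(2k_1+2)\delta$ for all $A$.

If $v_p\equiv_{\{2\}}v_q$, then $v_p\equiv_\top v_q$ by H2. In that case, for every $A$,

$$1\le\overline P_{v_p}(A)+\overline P_{v_p}(A^c)\le p(A)+q(A^c)+(4k_1+5)\delta ,$$

so $p$ and $q$ are within $(4k_1+5)\delta$ in total variation. The probabilities in question form a polytope of dimension $k_1(k_2-1)$. Hence $|V_{\{2\}}|$ is at least a constant times $\delta^{-k_1(k_2-1)}$. Exchange the variables and use (1). ∎

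## 5 Formal Events

Fix a $\delta$-homomorphism with $\delta>0$, and three independent questions $x,y,z$ with at least two blocks each. Put $\eta:=24\delta$. Choose a block $X$ of $x$ and a block $Y$ of $y$, and let $Z:\Omega\to\{0,\dots,|z|-1\}$ number the blocks of $z$.

In the urn model, a block of $h(x)$ specifies which balls lie in $X$. In general there are no balls. We show that the blocks nevertheless behave approximately like events of one probability space.

A *local event* of sort $i\in\{x,y,z\}$ is a pair $(a,A)$, where $a\in V_i$ and $A\in\mathcal L_i$ is an event. For sort $x$ we allow only $A=X,X^c$, and for sort $y$ only $A=Y,Y^c$. Put $\neg(a,A):=(a,A^c)$. For local events $\xi=(a,A)$ and $\zeta=(b,B)$ of different sorts, define

$$\rho(\xi):=\sup_{u\in a}\overline P_u(A),\qquad\rho(\xi,\zeta):=\sup_{u\in a\cap b}\overline P_u(A\cap B).$$

By H2 and item 1 of Lemma 1, *every term of either supremum is within $\delta$ of that supremum*. We use this repeatedly.

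Let $\xi,\zeta,\chi$ have three different sorts. Their blocks have a common world by (1), and subadditivity at that world gives

$$\rho(\xi)\le\rho(\xi,\zeta)+\rho(\xi,\neg\zeta)+\delta,\qquad\rho(\xi,\zeta)\le\rho(\xi,\neg\chi)+\rho(\chi,\zeta)+\delta.\tag{3}$$

**Definition 2 (Formal event).** A *formal event* is a triple $\alpha=(\alpha_x,\alpha_y,\alpha_z)$ of local events of the three sorts such that $\rho(\alpha_i,\neg\alpha_j)\le3\delta$ for all $i\ne j$. Its *name* is $\alpha_x$, and $\neg\alpha$ is defined componentwise. We put

$$\overline\mu(\alpha):=\max_i\rho(\alpha_i),\qquad\underline\mu(\alpha):=1-\overline\mu(\neg\alpha),\qquad r(\alpha,\beta):=\max_{i\ne j}\rho(\alpha_i,\beta_j).$$

There are at most $2|V_x|$ names. One may read $\overline\mu$ and $\underline\mu$ as upper and lower mass, and $r$ as overlap. The function $r$ is symmetric, and $0\le\underline\mu\le\overline\mu\le1$.

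For all $i\ne j$ we have

$$\overline\mu(\alpha)\le\rho(\alpha_i)+4\delta,\qquad r(\alpha,\beta)\le\rho(\alpha_i,\beta_j)+12\delta.\tag{4}$$

The first inequality follows directly from (3). For the second, (3) shows that replacing $i$ or $j$ by the unused sort changes $\rho(\alpha_i,\beta_j)$ by at most $4\delta$. Any ordered pair of distinct sorts is reached in at most three such replacements.

Every local event $(c,C)$ of sort $z$ can be completed to a formal event

$$[c,C]=((a,X),(b,Y),(c,C)).$$

Indeed, by independence there is a $z$-kernel concentrated on $X\cap Y$ inside $C$ and on $X^c\cap Y^c$ outside $C$. Apply Lemma 1 to this kernel and a world in $c$, and let $a\in V_x$ and $b\in V_y$ contain the resulting world. The kernel sends all six differences between $X,Y,C$ to $0$, so Definition 2 is satisfied. We fix one such completion for each $(c,C)$. We also fix some $c_0\in V_z$ and put $\alpha_\emptyset:=[c_0,\emptyset]$.

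**Lemma 3.** *For all formal events $\alpha,\beta,\gamma$:*

1. $r(\alpha,\beta)\le\overline\mu(\alpha)\le r(\alpha,\beta)+r(\alpha,\neg\beta)+\eta$;
2. $r(\alpha,\beta)\le r(\alpha,\neg\gamma)+r(\gamma,\beta)+\eta$;
3. *if $\alpha$ and $\beta$ have the same name, then $r(\alpha,\neg\beta)\le\eta$;*
4. $\overline\mu(\alpha_\emptyset)\le\eta$.

*Proof.* The first inequality is monotonicity. For the rest of items 1 and 2, apply (3) to $\alpha_x,\beta_y,\gamma_z$ and use (4). Items 3 and 4 follow from (4), because $\rho(\beta_x,\neg\beta_y)\le3\delta$ and $\rho((c_0,\emptyset))=0$. ∎

We next construct unions. Item 4 below relates four events, although only three sorts are available. This is where a third answer to $z$ is needed.

**Lemma 4.** *For all formal events $\alpha,\beta$ there is a formal event $\gamma=\alpha\sqcup\beta$, of the form $[c,C]$, such that:*

1. $r(\alpha,\neg\gamma)\le\eta$, $\ r(\beta,\neg\gamma)\le\eta$, *and* $r(\gamma,\neg\alpha)\le\overline\mu(\beta)+\eta$;
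2. $\overline\mu(\gamma)\le\overline\mu(\alpha)+r(\neg\alpha,\beta)+\eta\le\overline\mu(\alpha)+\overline\mu(\beta)+\eta$;
3. $\underline\mu(\gamma)\ge\underline\mu(\alpha)+\underline\mu(\beta)-r(\alpha,\beta)-\eta$;
4. *if $|z|\ge3$, then $r(\gamma,\tau)\le r(\alpha,\tau)+r(\beta,\tau)+\eta$ for every formal event $\tau$.*

*Proof.* Write $\alpha_x=(a,A)$ and $\beta_y=(b,B)$, and take $u\in a\cap b$. Let $t:=\min\{2,|z|-1\}$. Choose an $(x\vee y)$-kernel $\kappa$ that forces $Z=1$ on $A$, $Z=t$ on $B\setminus A$, and $Z=0$ elsewhere. Lemma 1 gives a world $v\in a\cap b$. Let $c\in V_z$ contain $v$, and put $C:=\{Z\in\{1,t\}\}$ and $\gamma:=[c,C]$.

We have $\kappa(A\setminus C)=\kappa(B\setminus C)=0$ and $\kappa(C\setminus A)\le B$. This gives item 1 with error $15\delta$: we lose $2\delta$ in Lemma 1, $\delta$ in passing to the supremum, and $12\delta$ in (4).

In the same way, $\kappa C=A\cup B$ gives

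$$\overline\mu(\gamma)\le\overline P_u(A\cup B)+7\delta,\qquad\overline\mu(\neg\gamma)\le\overline P_u((A\cup B)^c)+7\delta .$$

Items 2 and 3 follow from the identities $A\cup B=A+(A^c\cap B)$ and $(A\cup B)^c=A^c+B^c+(A\cap B)-1$.

For item 4, put $\xi_1:=(c,\{Z=1\})$ and $\xi_2:=(c,\{Z=2\})$. By the choice of $\kappa$, both $\rho(\xi_1,\neg\alpha_x)$ and $\rho(\xi_2,\neg\beta_y)$ are at most $3\delta$. Hence (3) gives

$$\rho(\xi_1,\tau_y)\le\rho(\alpha_x,\tau_y)+4\delta,\qquad\rho(\xi_2,\tau_y)\le\rho(\xi_2,\tau_x)+4\delta\le\rho(\beta_y,\tau_x)+8\delta .$$

By subadditivity, $\rho(\gamma_z,\tau_y)\le\rho(\xi_1,\tau_y)+\rho(\xi_2,\tau_y)$. Now use (4). ∎

Define the difference $\alpha\ominus\beta:=\neg(\neg\alpha\sqcup\beta)$. Items 1 and 2 give

$$r(\alpha\ominus\beta,\neg\alpha)\le\eta,\qquad r(\alpha\ominus\beta,\beta)\le\eta,\qquad\underline\mu(\alpha\ominus\beta)\ge\underline\mu(\alpha)-r(\alpha,\beta)-\eta.\tag{5}$$

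The last operation cuts a formal event into pieces of prescribed mass.

**Lemma 5.** *Let $\alpha$ be a formal event and $\pi$ a probability on $\{0,\dots,|z|-1\}$. There are formal events $\gamma_S$ of the form $[c,C]$, for $S\subseteq\{1,\dots,|z|-1\}$, such that:*

1. $r(\gamma_S,\neg\alpha)\le\eta$;
2. $\underline\mu(\gamma_S)\ge\pi(S)\underline\mu(\alpha)-\eta$ *and* $\overline\mu(\gamma_S)\le\pi(S)+\eta$;
3. $r(\gamma_S,\gamma_T)\le\pi(S\cap T)+\eta$ *and* $r(\gamma_S,\neg\gamma_T)\le\pi(S\setminus T)+\eta$.

*Proof.* Write $\alpha_x=(a,A)$ and take $u\in a$. Choose an $x$-kernel $\kappa$ under which $Z$ has law $\pi$ on $A$ and equals $0$ elsewhere. Let $c\in V_z$ contain the world given by Lemma 1. Put $C_S:=\{Z\in S\}$ and $\gamma_S:=[c,C_S]$. Items 1 and 2 follow as in the previous proof, with errors $15\delta$ and $7\delta$, from

$$\kappa(C_S\setminus A)=0,\qquad\kappa C_S\le\pi(S),\qquad\kappa(C_S^c)=1-\pi(S)+\pi(S)A^c .$$

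For item 3, take a world $w$ common to $c$ and the blocks of $(\gamma_S)_x$ and $(\gamma_T)_y$. We have

$$X\cap Y\subseteq(X\setminus C_S)\cup(Y\setminus C_T)\cup C_{S\cap T}.$$

The three events on the right have upper probabilities at most $3\delta$, $3\delta$ and $\pi(S\cap T)+3\delta$ at $w$. Thus $r(\gamma_S,\gamma_T)\le\pi(S\cap T)+22\delta$. The other inequality follows likewise from $X\setminus Y\subseteq(X\setminus C_S)\cup(C_T\setminus Y)\cup C_{S\setminus T}$. ∎

When $\pi(1)=\lambda$, we call $\gamma_{\{1\}}$ a *$\lambda$-slice* of $\alpha$.

## 6 Size of Set Algebras

We can now prove the main lower bound. We cut order $1/\delta$ thin layers and select half of each layer. Very different selections turn out to have unions with different names. The difficulty is to lose only $O(\delta)$ per layer, rather than $O(\delta)$ per pair of layers. We achieve this by trimming each partial union before the next layer is added.

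**Theorem 2.** *Suppose that $Q$ contains independent questions $x,y,z$ with $|x|,|y|\ge2$ and $|z|\ge3$. Then every $\delta$-homomorphism with $\delta>0$ satisfies*

$$|V_x|\ge\frac12\exp\left(\frac{|z|}{32}\left\lfloor\frac{10^{-5}}\delta\right\rfloor\right).$$

*Proof.* Put $k:=\lfloor10^{-5}/\delta\rfloor$, $m:=\lfloor(|z|-1)/2\rfloor\ge|z|/4$ and $\lambda:=256\eta$. We may assume $k\ge1$. Note that $515k\eta\le1/8$.

Let $\pi$ give mass $\lambda/m$ to each of $1,\dots,2m$ and the remaining mass to $0$. For $w\in\{0,1\}^m$ put $S_w:=\{2i-w_i:1\le i\le m\}$. Writing $d$ for Hamming distance, we have

$$\pi(S_w)=\lambda,\qquad\pi(S_w\cap S_{w'})=\lambda-\lambda d(w,w')/m .$$

*The layers.* Start with $\theta_0:=\neg\alpha_\emptyset$. For $j=1,\dots,k$, apply Lemma 5 to $\theta_{j-1}$ and $\pi$. Let $\gamma_j$ and $\gamma_{j,w}$ be the formal events corresponding to $\{1,\dots,2m\}$ and $S_w$, and put $\theta_j:=\theta_{j-1}\ominus\gamma_j$.

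By (5), each step lowers $\underline\mu(\theta_j)$ by at most $2\lambda+2\eta=514\eta$. Since $\underline\mu(\theta_0)\ge1-\eta$, we have $\underline\mu(\theta_j)\ge7/8$ throughout. Therefore

$$\underline\mu(\gamma_{j,w})\ge\tfrac78\lambda-\eta,\qquad r(\gamma_{j,w},\theta_j)\le3\eta.\tag{6}$$

The second inequality is item 2 of Lemma 3, applied with $r(\gamma_{j,w},\neg\gamma_j)\le\eta$ and $r(\gamma_j,\theta_j)\le\eta$.

*The unions.* We define $\alpha_s$ for binary words $s$ of length $0,m,\dots,km$, starting from $\alpha_\emptyset$. If $s$ has length $(j-1)m$ and $w\in\{0,1\}^m$, put

$$\beta_{sw}:=\alpha_s\sqcup\gamma_{j,w},\qquad\alpha_{sw}:=\beta_{sw}\ominus\theta_j .$$

For every such $s$ we have $r(\alpha_s,\theta_{j-1})\le\eta$, by (5) if $j>1$ and by Lemma 3 if $j=1$. This bound does not grow with $j$. Both $\gamma_{j,w}$ and $\theta_j$ have overlap at most $\eta$ with $\neg\theta_{j-1}$. So item 2 of Lemma 3 gives, for all $s$ and $w$,

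$$r(\alpha_s,\gamma_{j,w})\le3\eta,\qquad r(\alpha_s,\theta_j)\le3\eta.\tag{7}$$

*Their masses.* By Lemma 4, (6) and (7),

$$\underline\mu(\beta_{sw})\ge\underline\mu(\alpha_s)+\tfrac78\lambda-5\eta,\qquad r(\beta_{sw},\theta_j)\le7\eta .$$

Then (5) gives $\underline\mu(\alpha_{sw})\ge\underline\mu(\alpha_s)+\frac78\lambda-13\eta$. For words $s$ of length $km$ it follows that

$$\underline\mu(\alpha_s)\ge k\left(\tfrac78\lambda-13\eta\right).\tag{8}$$

*Their overlaps.* For every $\tau$, we obtain from (5), item 2 of Lemma 3 and item 4 of Lemma 4 that

$$r(\alpha_{sw},\tau)\le r(\beta_{sw},\tau)+2\eta\le r(\alpha_s,\tau)+r(\gamma_{j,w},\tau)+3\eta .$$

Three applications split $r(\alpha_{sw},\alpha_{s'w'})$ into four terms, at a cost of $9\eta$. The two mixed terms are bounded by (7), and $r(\gamma_{j,w},\gamma_{j,w'})$ by Lemma 5. Thus

$$r(\alpha_{sw},\alpha_{s'w'})\le r(\alpha_s,\alpha_{s'})+\lambda-\lambda d(w,w')/m+16\eta .$$

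For words $s,s'$ of length $km$ it follows that

$$r(\alpha_s,\alpha_{s'})\le\eta+k\lambda-\lambda d(s,s')/m+16k\eta.\tag{9}$$

*Counting.* Suppose that two such words give formal events with the same name. Then Lemma 3 gives $\underline\mu(\alpha_s)\le r(\alpha_s,\alpha_{s'})+2\eta$. With (8) and (9), this yields

$$\lambda d(s,s')/m\le k\lambda/8+32k\eta=k\lambda/4 .$$

So the words that share a name lie in a Hamming ball of radius $km/4$. By Hoeffding's inequality [5], such a ball contains at most a fraction $e^{-km/8}$ of all words. Hence $2|V_x|\ge e^{km/8}\ge e^{k|z|/32}$. ∎

**Corollary 1.**

1. *There is an absolute constant $c>0$ with the following property. Suppose that $Q$ consists of all partitions of $\Omega$ and $|\Omega|\ge12$, or that $Q$ is the model with $n\ge4$ binary variables. Then, for $0<\delta\le10^{-7}$,*
$$|\Omega|^{c|\Omega|/\delta}\le\nu(\delta)\le|\Omega|^{\lceil|\Omega|/\delta\rceil}.$$
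2. *In every fixed multivariate model with $n\ge3$, other than three binary variables, $\nu(\delta)=2^{\Theta(1/\delta)}$ as $\delta\to0$.*

*Proof.* The upper bounds are in Proposition 1. For $\delta\le10^{-7}$, Theorem 2 gives $\ln|V_x|\ge c'|z|/\delta$ with an absolute constant $c'>0$.

1. Put $n:=\lfloor\log_2|\Omega|\rfloor$. If $n\ge4$, then $Q$ contains $n$ independent binary questions, obtained from a surjection onto $\{0,1\}^n$. Take each in turn as $x$, another as $y$, and the join of the rest as $z$. By (1), $\ln|U|\ge c'n2^{n-2}/\delta$, as required. If $12\le|\Omega|\le15$, use independent questions with $2$, $2$ and $3$ blocks, and adjust $c$.

2. Take for $z$ a variable with at least three values if there is one, and otherwise a pair of variables. Take two other variables for $x$ and $y$. ∎

For three binary variables, item 4 of Lemma 4 is unavailable. We use a covering argument instead: if there are few names, then an event of mass at most $1/2$ almost contains every small event. This argument was suggested by the square-root lower bound for deterministic missing item finding in data streams [11, Theorem 11].

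**Theorem 3.** *There are absolute constants $c,\delta_0>0$ with the following property. If $Q$ contains three independent questions with at least two blocks each, then*

$$\nu(\delta)\ge2^{c/\sqrt{\delta\log(1/\delta)}}\qquad\text{for }0<\delta\le\delta_0 .$$

*Proof.* Consider a $\delta$-homomorphism with $U$ finite. Let $\ell=2^d$ be the least power of two with $2^\ell>2|V_x|$, and put $\lambda:=(16d+32)\eta$. We show that

$$\ell^2(2\lambda+\eta)>1/2.\tag{10}$$

This says $48\delta\,\ell^2(32\log_2\ell+65)>1$. Since $\log_2|V_x|\ge\ell/2-1$, the theorem follows.

Suppose that (10) fails. Call a formal event $\gamma$ *small* if $\lambda/4\le\overline\mu(\gamma)\le2\lambda$. By Lemma 5, a $\lambda$-slice of any $\alpha$ with $\underline\mu(\alpha)\ge1/2$ is small. Taking $\alpha=\neg\alpha_\emptyset$ shows that small events exist. Let $\mathcal S$ contain one small event for each name that small events have, so that $|\mathcal S|<2^\ell$.

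Given a list $\gamma_1,\dots,\gamma_\ell$ of formal events, form their union $\beta$ along a complete binary tree of depth $d$. By Lemmas 3 and 4, for every $i$ and every formal event $\tau$,

$$\overline\mu(\beta)\le\sum_j\overline\mu(\gamma_j)+(\ell-1)\eta,\qquad r(\tau,\neg\beta)\le r(\tau,\neg\gamma_i)+2d\eta.\tag{11}$$

Let $\mathcal T\subseteq\mathcal S$ be non-empty. Among the $|\mathcal T|^\ell$ lists from $\mathcal T$, more than $(|\mathcal T|/2)^\ell$ have unions with one and the same name. So more than half of the members of $\mathcal T$ occur in these lists. Let $\beta$ be one of these unions. By (11) and items 2 and 3 of Lemma 3, each member $\gamma$ that occurs satisfies $r(\gamma,\neg\beta)\le(2d+3)\eta$.

Start from $\mathcal T=\mathcal S$, remove these members, and repeat. After at most $\ell$ rounds nothing remains. Let $\beta^*$ be the union of the chosen events $\beta$, repeating one if necessary to obtain a list of length $\ell$. By (11),

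$$\overline\mu(\beta^*)\le\ell^2(2\lambda+\eta)\le1/2,\qquad r(\gamma,\neg\beta^*)\le(4d+3)\eta\quad\text{for }\gamma\in\mathcal S .$$

Every small $\gamma$ shares its name with a member of $\mathcal S$, and hence satisfies $r(\gamma,\neg\beta^*)\le(4d+5)\eta$.

Now let $\gamma$ be a $\lambda$-slice of $\neg\beta^*$. It is small, and $r(\gamma,\beta^*)\le\eta$. Item 1 of Lemma 3 gives $\overline\mu(\gamma)\le(4d+7)\eta<\lambda/4$, a contradiction. ∎

## 7 Dimension of Set Algebras

We turn to exact homomorphisms. Here the image of a single gamble must already be a relation of infinite Vapnik–Chervonenkis (VC) dimension.

**Theorem 4.** *Let $x,y,z\in Q$ be independent, with at least two blocks each. Let $X$ and $Y$ be blocks of $x$ and $y$, and put $f:=X(2Y-1)$. For every exact homomorphism and every $k$ there are $a_1,\dots,a_k\in V_x$ and $b_S\in V_y$, for $S\subseteq\{1,\dots,k\}$, such that every $u\in a_j\cap b_S$ satisfies*

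$$u\in F(\mathcal C(\{f\}))\iff j\in S .$$

*Proof.* We may apply Section 5 with $\delta>0$ as small as we wish. Constants in $O(\delta)$ depend only on $k$. Put $\lambda_j:=2^{-k}8^{-j}$.

Starting from $\alpha_\emptyset$, suppose that $\alpha_S$ is defined for all $S\subseteq\{1,\dots,j-1\}$, with $\overline\mu(\alpha_S)\le\sum_{i\in S}\lambda_i+O(\delta)$. Let $\beta_j$ be an iterated union of all these events. Then $\overline\mu(\beta_j)\le1/14+O(\delta)\le1/2$. Let $\gamma_j$ be a $\lambda_j$-slice of $\neg\beta_j$, and put $\alpha_{S\cup\{j\}}:=\alpha_S\sqcup\gamma_j$. This maintains the bound on masses, and $\underline\mu(\gamma_j)\ge\lambda_j/2-\eta$.

Now let $S\subseteq\{1,\dots,k\}$. We use item 2 of Lemma 3 and item 1 of Lemma 4. If $j\in S$, they give $r(\gamma_j,\neg\alpha_S)=O(\delta)$. If $j\notin S$, they give $r(\gamma_j,\alpha_{S\cap\{1,\dots,j-1\}})=O(\delta)$, and adjoining a later $\gamma_i$ raises this overlap by at most $\lambda_i+O(\delta)$. In that case, therefore, $r(\gamma_j,\alpha_S)\le\lambda_j/7+O(\delta)$.

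All $\gamma_j$ and $\alpha_S$ are of the form $[c,C]$, so we may write $(\gamma_j)_x=(a_j,X)$ and $(\alpha_S)_y=(b_S,Y)$. We have $f=2(X\cap Y)+X^c-1$ and $-f=2(X\setminus Y)+X^c-1$. Hence, for $u\in a_j\cap b_S$,

$$\overline P_u(f)\le2r(\gamma_j,\alpha_S)-\underline\mu(\gamma_j),\qquad\overline P_u(-f)\le2r(\gamma_j,\neg\alpha_S)-\underline\mu(\gamma_j).$$

For small $\delta$, the first bound is negative if $j\notin S$, and the second is negative if $j\in S$. In the first case $-f\in\mathcal D_u$, and in the second $f\in\mathcal D_u$. Finally, $\mathcal D_u$ is coherent, and $f\in\mathcal D_u$ is equivalent to $u\in F(\mathcal C(\{f\}))$. ∎

Call an exact homomorphism *semialgebraic* if $U\subseteq\mathbb R^d$ for some $d$, and $U$, the relations $\equiv_x$ and all the sets $F(\mathcal C(\{f\}))$ are semialgebraic. We use three standard facts [3]. Semialgebraic sets are closed under first-order definitions. Semialgebraic relations have finite VC dimension. A semialgebraic family of non-empty sets has a semialgebraic choice function.

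**Corollary 2.** *A multivariate model with $n\le2$ variables has a semialgebraic exact homomorphism with $F$ and $h$ injective. A model with $n\ge3$ has no semialgebraic exact homomorphism.*

*Proof.* Suppose that one exists for $n\ge3$, and take $f$ as in Theorem 4. The relation

$$\{(v,w):\ v\equiv_xu\equiv_yw\text{ for some }u\in F(\mathcal C(\{f\}))\}$$

is semialgebraic. By (1) and Theorem 4 it has infinite VC dimension, a contradiction.

For $n\le2$, recall that every atom has the form $M_T=\{g:Tg\text{ is lexicographically positive}\}$ for a square matrix $T$ [1]. Let $G$ be the additive group of all $|\Omega|\times|\Omega|$ real matrices, and let $\mathcal T\subseteq G$ be the semialgebraic set of those that define atoms. For $n=1$, take $U:=\mathcal T$ with its two trivial partitions.

For $n=2$, call $T\in\mathcal T$ a *coupling* of $T_1,T_2\in\mathcal T$ if $M_T\cap\mathcal L_{\{i\}}=M_{T_i}\cap\mathcal L_{\{i\}}$ for $i=1,2$. Couplings exist by A2, so we can choose one, $\varphi(T_1,T_2)$, semialgebraically. Take $U:=(\mathcal T\times G)^2$ with its coordinate partitions. To $u=((T_1,g_1),(T_2,g_2))$ assign the atom $M_u$ defined by $g_1+g_2$ if this matrix is a coupling of $T_1,T_2$, and by $\varphi(T_1,T_2)$ otherwise.

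In both cases put $F(\mathcal D):=\{u:\mathcal D\subseteq M_u\}$. The construction is semialgebraic, satisfies H1–H3, and has $h$ injective. As $v$ ranges over the $h(x)$-block of $u$, the atom $M_v$ ranges over the whole $At_x$-block of $M_u$. So A1 gives H4 with $\delta=0$. Every atom occurs as some $M_u$, and hence $F$ is injective. ∎

## 8 Conclusions

The representation by atoms is finite-dimensional on a finite possibility space, and with two variables it can be modified to preserve joins at modest cost. From three variables on, a set algebra that preserves both joins and conditional independence cannot be semialgebraic if it is exact, and cannot have polynomial size if it is approximate. In the cases of Corollary 1, urns are optimal up to a constant factor in the exponent.

Two quantitative questions remain open. For three binary variables we have not closed the gap between $2^{c/\sqrt{\delta\log(1/\delta)}}$ and $2^{O(1/\delta)}$. When all partitions are questions, our bounds are superpolynomial from $|\Omega|=8$ and exponential from $|\Omega|=12$, and we have not determined the smallest spaces for which this happens.
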